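# Minimax Rates for Additive Regression on Estimated Component Scores

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study an additive model in which a Hilbert-space-valued response depends on a fixed number of principal or singular component scores of a Hilbert-space-valued predictor. The scores have to be estimated. We assume sub-Gaussian tails, separated leading eigenvalues, a bounded score density that is bounded below near the estimation domain, and component maps of Hölder smoothness $\beta>1$, the largest of which has $L$ arguments. The law of the predictor is otherwise unknown, and neither its dimension nor its total variance is restricted. Let $r$ bound the squared Hilbert–Schmidt norm of its sub-Gaussian variance proxy. For all $r$ up to a small multiple of the sample size $n$, we prove that the minimax integrated squared error for the component maps is of order
$$n^{-2\beta/(2\beta+L)}+\Big(\frac{r}{n\log(e+r/r_n)}\Big)^{\beta},\qquad r_n=n^{1-2/(2\beta+L)}.$$
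Thus the error-free rate is attainable exactly when $r=O(r_n)$. This range includes models in which the principal direction cannot be estimated at all. For principal component scores, uniform consistency is impossible once $r$ exceeds a large multiple of $n$. Our estimator uses complex-valued scores computed from a randomly weighted Gram matrix with deleted diagonal.

## 1 Introduction

A high- or infinite-dimensional predictor usually enters a nonparametric regression through a few component scores. Müller and Yao (2008) introduced additive models in principal component (PC) scores. Han et al. (2018) fitted such models by smooth backfitting, and Park et al. (2018) did so for singular component (SC) scores. The scores depend on the unknown distribution, so the regression must be run on estimates of them.

Jeon and Van Bever (2022) treated estimated scores and vanishing measurement errors in one theory of additive regression with Hilbertian responses. Their bounds depend on the largest error in the predictors. For twice differentiable univariate components, they obtain the error-free rate $n^{-2/5}$ when this error is $O_p(n^{-2/5})$. Their bounds on the score errors concern a fixed distribution and rest on root-$n$ consistency of eigenvectors. This leaves open how much the estimation of scores must cost, and which feature of the predictor determines the cost. We answer both questions for sub-Gaussian variables.

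To describe the model, let $X$ and $Y$ take values in separable Hilbert spaces $\mathbb H_*$ and $\mathbb H$. Divide the vector $\xi$ of the first $q$ PC or SC scores of $X$ into blocks $\xi_j\in\mathbb R^{L_j}$, and suppose that
$$E(Y\mid X)=f(\xi)=f_0+\sum_{j=1}^d f_j(\xi_j).\tag{1.1}$$
The targets are the maps $f_j$, which have Hölder smoothness $\beta>1$. The complexity of $X$ is measured by a number $r$, which for Gaussian $X$ is of the order of the sum of the *squared* eigenvalues of its covariance. Put $L=\max_jL_j$ and
$$h=n^{-1/(2\beta+L)},\qquad \sigma=\sqrt{r/n},\qquad \rho=h+\frac{\sigma}{\sqrt{\log(e+\sigma/h)}}.\tag{1.2}$$
Under Condition (A) below, we show that the minimax squared error is of order $\rho^{2\beta}$ for all $r\le cn$.

Up to a constant, $\rho$ solves $\rho^{2\beta}=e^{\sigma^2/\rho^2}/(n\rho^L)$. This is the bias–variance equation of Gaussian deconvolution (Fan and Truong, 1993; Delaigle, 2008). Estimating the scores therefore costs as much as a Gaussian measurement error of variance $r/n$, although the law of the actual score errors is unknown. For the error-free rate, the size $\sigma$ of these errors need only be of the order of the bandwidth $h$. When $\beta=2$ and $L=1$, this is $n^{-1/5}$, and the sharp condition is $r=O(n^{3/5})$.

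Several earlier works are close to ours. Mammen et al. (2012) derived expansions for regression on generated covariates. Fan and Gu (2024) and Bing et al. (2025) bounded prediction errors in regression on estimated factors. For monotone single-index models with Gaussian covariates of dimension proportional to $n$, Sawaya et al. (2024) estimated the link by deconvolution at the rate $(\log n)^{-\beta/2}$, under a joint normality assumption on the index errors. Koltchinskii et al. (2020) and Koltchinskii and Li (2023) reduced the bias in estimating known functionals of a covariance operator whose trace is small relative to $n$. Our upper bound needs neither Gaussianity nor a bound on the trace.

The estimator builds on two known ideas. One is the deletion of the diagonal of a Gram matrix (Koltchinskii and Giné, 2000; Abbe et al., 2022). The other is that imaginary noise can cancel the bias caused by real noise, as Stefanski (1989) showed for Gaussian measurement errors. We obtain the cancellation from complex random weights, which remove repeated indices as a U-statistic does.

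Section 2 gives the conditions and examples, Section 3 the estimator, and Section 4 the main theorems. Section 5 concludes. The proofs are in the Supplementary Material.

## 2 Component scores and examples

### 2.1 Conditions

We take $\mathbb H_*$ infinite-dimensional, so that it contains every $\mathbb R^p$. In the *PC case*, $\lambda_1\ge\lambda_2\ge\cdots$ and $\phi_1,\phi_2,\ldots$ are the eigenvalues and unit eigenvectors of the covariance operator of $X$. In the *SC case*, they are the singular values and the unit singular vectors in $\mathbb H_*$ of the cross-covariance operator of $X$ and $Y$, and $\dim\mathbb H\ge q$. We set $\lambda_l=0$ beyond the rank. With $\mu=EX$, the scores are $\xi^{(l)}=\langle X-\mu,\phi_l\rangle$ for $l\le q=\sum_jL_j$.

We estimate $f_j$ on $D_j=[-1,1]^{L_j}$ under the constraint $\int_{D_j}f_j=0$. A centred random element $\zeta$ has *proxy* $\Sigma$ if $\Sigma$ is a positive operator and $\|\langle\zeta,v\rangle\|_{\psi_2}^2\le\langle v,\Sigma v\rangle$ for all $v$. Here $\psi_2$ denotes the sub-Gaussian norm, and $\psi_1$ will denote the sub-exponential norm.

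**Condition (A).** *For given $\beta>1$, $\kappa\ge1$ and $r\ge1$, model (1.1) and the following hold.*

- (A1) $X-\mu$ has a proxy $\Sigma_X$ with $\|\Sigma_X\|\le\kappa$ and $\operatorname{tr}\Sigma_X^2\le\kappa r$.
- (A2) $\|EY\|\le\kappa$, and $Y-EY$ has a proxy $\Sigma_Y$ with $\operatorname{tr}\Sigma_Y\le\kappa$.
- (A3) $\lambda_l-\lambda_{l+1}\ge1/\kappa$ for $l\le q$.
- (A4) $\xi$ has a density that is at most $\kappa$ on $\mathbb R^q$ and at least $1/\kappa$ on $D^+=[-2,2]^q$.
- (A5) $\|f_0\|\le\kappa$, and each $f_j$ has $\beta$-Hölder norm at most $\kappa$ on $[-3,3]^{L_j}$.

The Hölder norm bounds the derivatives up to order $\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder constants of the highest ones. We assume neither independence of the scores nor smoothness of their density.

Let $\mathcal P(r)$ be the class of laws satisfying (A). Since the signs of the $\phi_l$ are arbitrary, we use the loss
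$$\ell(\hat f,f)=\min_{s}\sum_{j=1}^d\int_{D_j}\|\hat f_j(s_jx)-f_j(x)\|^2dx,$$
where $s=(s_1,\ldots,s_d)$ runs over coordinatewise sign changes. Let $\mathcal R(n,r)$ be the minimax value of $E\ell$ over $\mathcal P(r)$ for $n$ i.i.d. observations. The parameters $q,\beta,\kappa$ are fixed, while $r$ may depend on $n$. Constants $c,C>0$ never depend on $n$, $r$ or the law.

### 2.2 Examples

**Example 1.** (Slowly decaying spectra) A Gaussian element has a multiple of its covariance as a proxy. If the eigenvalues are $k^{-a}$ for $k\le p$, then (A1) holds with $r\asymp p^{1-2a}$ when $0\le a<1/2$. When $a>1/2$, it holds with bounded $r$, however large $p$ is. □

**Example 2.** (A direction that cannot be estimated) Let $q=1$, $X\sim N(0,\phi\phi^\top+p^{-1/2}I_p)$ and $Y=f(\xi)+N(0,1)$, with $f$ bounded and smooth. In the PC case, Condition (A) holds with $r=1$ for all $p$.

Draw $\phi$ uniformly from $\{\pm p^{-1/2}\}^p$. One observation has Kullback–Leibler divergence at most $C\sqrt p$ from $N(0,p^{-1/2}I_p)\otimes N(0,1)$. Hence the mutual information between $\phi$ and the sample is at most $Cn\sqrt p$. Since $E\exp(p\langle v,\phi\rangle^2/4)\le\sqrt2$ for fixed unit $v$, the variational formula for divergence gives
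$$E\langle\hat\phi,\phi\rangle^2\le Cn/\sqrt p$$
for every unit-norm estimator $\hat\phi$. If $p/n^2\to\infty$, every such estimator is asymptotically orthogonal to $\phi$. Theorem 1 still recovers the component map at the error-free rate. □

## 3 Estimation method

For convenience we use $4n$ observations $(X^i,Y^i)$, split into parts of sizes $2n$, $n$ and $n$. We work in complexified spaces. The symbols $\langle\cdot,\cdot\rangle$ and $^\top$ are extended *bilinearly*, without conjugation, while norms are the Hermitian ones.

We first estimate the scores. For $i\le n$, put $X_i^\Delta=(X^{2i}-X^{2i-1})/\sqrt2$ and define $Y_i^\Delta$ likewise.

- In the PC case, let $\mathbb K=\mathbb H_*$, $V_i=X_i^\Delta$ and $J=1$. Let $\mathrm{pr}$ be the identity.
- In the SC case, let $\mathbb K=\mathbb H_*\times\mathbb H$ and let $V_i$ have the two columns $(X_i^\Delta,0)$ and $(0,Y_i^\Delta)$. Let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and let $\mathrm{pr}$ be $\sqrt2$ times the projection onto $\mathbb H_*$.

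In both cases the $q$ largest eigenvalues of $A=E(V_iJV_i^\top)$ are $\lambda_1,\ldots,\lambda_q$. The corresponding unit eigenvectors $e_l$ satisfy $\phi_l=\mathrm{pr}(e_l)$.

Independently of the data, draw i.i.d. weights $w_i=2\exp(\mathrm i\vartheta_i)$, where $\vartheta_i$ has density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. Then $Ew_i=1$ and $Ew_i^k=0$ for all $k\ge2$. Hence
$$Eg(w_i)=g(0)+g'(0)\quad\text{for every }g\text{ holomorphic on }\{|w|<3\}.\tag{3.1}$$
Define the block matrices
$$K=\big(n^{-1}V_i^\top V_k\,1\{i\ne k\}\big)_{i,k\le n},\qquad W=\operatorname{diag}(w_1J,\ldots,w_nJ).$$
Let $\mathbf a_l$ be the eigenvector of $WK$ whose eigenvalue has the $l$th largest real part, normalized by $\mathbf a_l^\top K\mathbf a_l=1$. With $\bar X$ the mean of the second part of the sample, put
$$\hat e_l=n^{-1/2}(V_1,\ldots,V_n)\mathbf a_l,\qquad\hat\phi_l=\mathrm{pr}(\hat e_l),\qquad\tilde\xi^{(l)}=\langle X-\bar X,\hat\phi_l\rangle .$$

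The scores $\tilde\xi$ are complex, so the regression step uses entire functions. Fix an even Schwartz probability density $\varphi$ whose Fourier transform is supported in $[-1,1]$. For an integer $m$, define the window
$$\chi(x)=\prod_{l=1}^q\int_{-3/2}^{3/2}m\varphi\big(m(x^{(l)}-t)\big)\,dt .$$
Consider the real functions $\sum_jg_j(x_j)$, where $g_j$ is a $2\pi$-periodic trigonometric polynomial of degree at most $m$ in each variable. They form a space of dimension $N\asymp m^L$. Let the vector $\Psi$ list a basis of this space that is orthonormal in $L^2([-\pi,\pi]^q)$. With $P_n$ the average over the third part of the sample, solve
$$\Big(P_n\big[(\chi^2\Psi\Psi^\top)(\tilde\xi)\big]+m^{-2\beta}I\Big)\hat\alpha=P_n\big[(\chi^2\Psi)(\tilde\xi)\otimes Y\big].\tag{3.2}$$
The estimators $\hat f_j$ are the additive components of $\operatorname{Re}(\Psi^\top\hat\alpha)$, centred on $D_j$. We set them all to zero if a step is undefined or if one of them has $L^2(D_j)$ norm above $n$.

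To state the key property of the scores, assume without loss of generality that $\Sigma_X$ and $\Sigma_Y$ are injective. Let $\mathbb F$ be the complex Hilbert space obtained by completing the tuples $v=(v_l,t_l)_{l\le q}$, with vectors $v_l$ and scalars $t_l$, in the norm
$$|v|^2=\sum_l\big(\|\Sigma_X^{1/2}v_l\|^2+|t_l|^2\big).$$
The random vector $\xi_v=(\langle X-\mu,v_l\rangle+t_l)_{l\le q}$ has $\psi_2$ norm at most $C|v|$, so it is defined for all $v\in\mathbb F$. We have $\xi=\xi_{v^0}$ and $\tilde\xi=\xi_{\hat v}$, where $v^0=(\phi_l,0)_l$ and $\hat v=(\hat\phi_l,\langle\mu-\bar X,\hat\phi_l\rangle)_l$.

**Proposition 1.** *Assume (A1)–(A3) and $n^{1/3}\le r\le cn$, with $c$ small and $n$ large. There are a constant $C_*$ and an event $\mathcal A$ with $P(\mathcal A^c)\le Cne^{-r}$, determined by the weights and the first two parts of the sample, with the following properties. On $\mathcal A$, after a choice of signs, $\hat v$ lies in $\mathcal U=\{v:|v-v^0|<C_*\sigma\}$. If $\Phi$ is a holomorphic map from $\mathcal U$ to a Hilbert space with $\sup_{\mathcal U}\|D\Phi\|_{\rm HS}\le M$, then*
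$$E\big[1_{\mathcal A}\|\Phi(\hat v)-\Phi(v^0)\|^2\big]\le CM^2/n .$$
*If $\Phi$ is scalar, then for $1\le x\le n$,*
$$P\big(\mathcal A,\ |\Phi(\hat v)-\Phi(v^0)|>CM\sqrt{x/n}\big)\le Ce^{-x}.$$

A Lipschitz bound would give an error of order $M\sqrt{r/n}$. For holomorphic maps, the factor $\sqrt r$ disappears.

## 4 Asymptotic properties

### 4.1 Error rates

**Theorem 1.** *Consider either the PC or the SC case. Let $m=\lceil c_0/\rho\rceil$, where $c_0>0$ is a sufficiently small constant. There are $c,C>0$ such that, for all large $n$ and all $1\le r\le cn$,*
$$\sup_{\mathcal P(r)}E\,\ell(\hat f,f)\le C\rho^{2\beta}.$$

### 4.2 Lower bounds

**Theorem 2.** *Let $\kappa\ge\kappa_0(\beta,q)$. There are $c,C>0$ such that the following hold for all large $n$.*

*(i) In both cases, $\mathcal R(n,r)\ge c\rho^{2\beta}$ for $1\le r\le n/8$.*

*(ii) In the PC case, $\mathcal R(n,r)\ge c$ for $r\ge Cn$.*

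*Both bounds hold even if $X$ is known to be Gaussian.*

Part (i) does not follow from lower bounds for measurement error models. Here $X$ is observed exactly, and all score errors come from one unknown direction, about which the responses are also informative.

Replacing $n$ by $4n$ changes $\rho$ by a bounded factor, and $\mathcal P(r)$ increases with $r$. The two theorems therefore give the following.

**Corollary 1.** *Let $\kappa\ge\kappa_0(\beta,q)$. In both cases, $\mathcal R(n,r)\asymp\rho^{2\beta}$ uniformly over $1\le r\le cn$. Moreover,*
$$\mathcal R(n,r)=O\big(n^{-2\beta/(2\beta+L)}\big)\quad\text{if and only if}\quad r=O\big(n^{1-2/(2\beta+L)}\big).$$
*In the PC case, the risk is of order $(\log n)^{-\beta}$ at $r=cn$ and of order one for $r\ge Cn$.*

### 4.3 Oracle property

Let $\hat f^{\rm ora}$ be computed from (3.2) with the true scores in place of $\tilde\xi$.

**Theorem 3.** *Consider a sequence of laws in $\mathcal P(r)$ with $r=o(n^{1-2/(2\beta+L)})$ for which $E(X\mid\xi)$ is affine in $\xi$. With $m$ as in Theorem 1,*
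$$\ell(\hat f,\hat f^{\rm ora})=o_p\big(n^{-2\beta/(2\beta+L)}\big).$$

The additional condition holds for elliptical predictors.

## 5 Conclusion

We determined the minimax cost of estimating component scores in additive regression under Condition (A) for $r\le cn$. The cost is governed by the sum of squared eigenvalues of the variance proxy, and optimal regression does not require consistent eigenvectors.

Our tail conditions are stronger than those of Jeon and Van Bever (2022), and the choice of $m$ uses $\beta$ and $r$. We have not treated $\beta\le1$ or a growing number of scores. The exact rate remains open for PC scores with $cn<r<Cn$ and for SC scores with $r>cn$.

---

# Supplementary Material

Throughout, $n$ is sufficiently large.

## S.1 Some general lemmas

We use four standard facts. See Hsu et al. (2012) for (F1), Vershynin (2018) for (F3) and the moment generating function bound behind (F2), and Tropp (2012) for (F4).

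**(F1)** If $\zeta$ has proxy $C\Sigma$ and $H$ is a bounded operator, then
$$E\exp(s\|H\zeta\|^2)\le\exp\big(Cs\|H\Sigma^{1/2}\|_{\rm HS}^2\big),\qquad0\le s\le c\|H\Sigma^{1/2}\|^{-2}.$$
Hence $\|H\zeta\|$ has $\psi_2$ norm at most $C\|H\Sigma^{1/2}\|_{\rm HS}$. It is at most $C(\|H\Sigma^{1/2}\|_{\rm HS}+\sqrt x\|H\Sigma^{1/2}\|)$ with probability at least $1-e^{-x}$. The finite-dimensional statement extends by monotone convergence.

**(F2)** If real adapted variables $\Delta_1,\ldots,\Delta_n$ have conditional $\psi_1$ norms at most $s$, then for $0<x\le n$ we have $|\sum_k(\Delta_k-E_{k-1}\Delta_k)|\le Cs\sqrt{nx}$ with probability at least $1-2e^{-x}$.

**(F3)** The unit sphere of $\mathbb R^N$ has a net of at most $9^N$ points on which the norm of any operator, or of any real symmetric quadratic form, is attained up to a factor 2.

**(F4)** Let $Z$ be a random complex $N\times N$ matrix with $\|Z\|$, $\|EZZ^*\|$ and $\|EZ^*Z\|$ at most $s$. For $t\le1$, the mean of $n$ independent copies is within $t$ of $EZ$ with probability at least $1-2N\exp(-cnt^2/s)$.

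The next lemma is used for the lower bound.

**Lemma S.1.** *Let $\zeta_1,\ldots,\zeta_n$ be i.i.d. $N(0,S)$ in $\mathbb R^3$ with $S$ invertible, and let $H:\mathbb R^3\to[1/4,4]$ be continuous. Then, with an absolute constant $C$,*
$$E\Big[\prod_iH(\zeta_i)\ \Big|\ \sum_i\zeta_i\zeta_i^\top=nS\Big]\le C\,(EH(\zeta_1))^n .$$

*Proof.* By a linear change of variables, take $S=I$. Let $\gamma=N(0,I)$, and let $p_k$ be the $3\times3$ Wishart density with $k$ degrees of freedom. For $k\ge5$ its mode is $(k-4)I$. Stirling's formula gives $\sup p_k\le Ck^{-3}$ and $p_n(nI)\ge cn^{-3}$.

The tilted law $\tilde\gamma=H\gamma/EH$ satisfies $\gamma/16\le\tilde\gamma\le16\gamma$. Under $\tilde\gamma^{\otimes n}$, the density of $\sum_i\zeta_i\zeta_i^\top$ at $M$ is
$$p_n(M)\,E\Big[\prod_iH(\zeta_i)\ \Big|\ \sum_i\zeta_i\zeta_i^\top=M\Big]\Big/(EH)^n .$$
Bound the first five factors of $\tilde\gamma^{\otimes n}$ by $16\gamma$. Write each other factor as a mixture that gives weight $1/16$ to $\gamma$. Convolution does not increase the supremum of a density. So the displayed density is almost everywhere at most $16^5E\sup p_{5+B}\le Cn^{-3}$, where $B\sim\mathrm{Bin}(n-5,1/16)$.

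Given $M$, the $\zeta_i$ are the rows of $OM^{1/2}$, with $O$ a uniformly distributed orthonormal 3-frame in $\mathbb R^n$. The conditional expectation is therefore continuous in $M$, and the bound holds at $M=nI$. □

## S.2 Specific lemmas

Let $\Sigma=\Sigma_X$ in the PC case and $\Sigma=\Sigma_X\oplus\Sigma_Y$ in the SC case. Then $\|\Sigma\|\le C$ and $\operatorname{tr}\Sigma^2\le Cr$. For every real unit vector $(x_i)_{i\le n}$, the sum $\sum_iV_ix_i$ has proxy $C\Sigma$. By the Cauchy–Schwarz inequality and $e_l=Ae_l/\lambda_l$,
$$A=\Sigma^{1/2}B\Sigma^{1/2},\qquad e_l=\Sigma^{1/2}g_l,\qquad\|B\|+\|g_l\|\le C\tag{S.1}$$
for some symmetric $B$ and vectors $g_l$.

We interpolate between the population and the sample. For $0\le k\le n$ and $t\in[0,1]$, put
$$U_k=(\Sigma^{1/2},V_1/\sqrt n,\ldots,V_k/\sqrt n),\qquad W_{k,t}=\operatorname{diag}(tB,w_1J,\ldots,w_kJ).$$
Let $K_k$ be $U_k^\top U_k$ with the $k$ diagonal blocks $V_i^\top V_i/n$ replaced by zero. Let $\mathcal G_k$ be the event that
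$$\|\Sigma^{1/2}U_k\|\le C_0,\qquad\|\Sigma^{1/2}U_k\|_{\rm HS}^2\le C_0r,\qquad\|(z-W_{k,t}K_k)^{-1}\|\le C_0$$
whenever $|t-1+k/n|\le1/n$ and $z$ is at distance at least $1/(4\kappa)$ from the spectrum of $A$. This spectrum contains $0$. Let $\gamma_l$ be the circle $|z-\lambda_l|=1/(4\kappa)$.

**Lemma S.2.** *Assume (A1)–(A3) and $r\le cn$. For a suitable $C_0$, the following hold with probability at least $1-Cne^{-r}$. All the events $\mathcal G_k$ occur. For each $l\le q$, the matrix $WK$ has exactly one eigenvalue inside $\gamma_l$; it is algebraically simple and has the $l$th largest real part.*

*Proof.* Let $\tau$ be a small constant, and choose $c$ so that $\sigma\le\tau^2$. The constants $C$ in this proof do not depend on $\tau$. Let $\Pi$ be the spectral projection of $\Sigma$ for $(\tau,\infty)$. Its rank is at most $Cr/\tau^2$, and $\|\Pi\Sigma^{1/2}\|_{\rm HS}^2\le Cr/\tau$.

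By (F1), with probability at least $1-Cne^{-r}$ we have $\|\Sigma^{1/2}V_i\|^2\le Cr$ and $\|\Pi V_i\|^2\le Cr/\tau$ for all $i$. This gives the Hilbert–Schmidt bound in $\mathcal G_k$. Next apply (F1) to $\sum_iV_ix_i$ at a deviation level $Cn$, and use (F3). With probability at least $1-Ce^{-n}$,
$$\|\Sigma^{1/2}U_n\|+\|\Pi U_n\|\le C,\qquad\|\Sigma^{1/2}\Pi^\perp U_n\|\le C\tau .$$

For a unit vector $x$, consider $Q(x)=\sum_{i\ne k}\langle\Pi^\perp V_ix_i,\Pi^\perp V_kx_k\rangle$. It is the average over subsets $I\subset\{1,\ldots,n\}$ of $4\langle\zeta_I,\zeta_{I^c}\rangle$, where $\zeta_I=\sum_{i\in I}\Pi^\perp V_ix_i$. Jensen's inequality, independence and (F1) give
$$Ee^{sQ(x)}\le\max_IE\exp\big(Cs^2\|\Sigma^{1/2}\zeta_I\|^2\big)\le e^{Cs^2r},\qquad|s|\le1/(C\tau).$$
By (F3), $\sup_x|Q(x)|\le C(r/\tau+\tau n)\le C\tau n$ with probability at least $1-Ce^{-n}$.

Write $\bar U=\Pi U_k$. The preceding bounds cover all blocks of $K_k-\bar U^\top\bar U$. They give $\|K_k-\bar U^\top\bar U\|\le C\tau$ for every $k$.

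Now put
$$A_{k,t}=\bar UW_{k,t}\bar U^\top=\Pi\Big(tA+n^{-1}\sum_{i\le k}w_iV_iJV_i^\top\Big)\Pi .$$
Apply (F2) and (F3) on the range of $\Pi$, to the real and imaginary parts. Since $Ew_i=1$, we get $\|A_{k,t}-\Pi A\Pi\|\le C\sigma/\tau$ for all $k$ and all admissible $t$, with probability at least $1-Cne^{-r}$. By (S.1), $\|\Pi A\Pi-A\|\le C\sqrt\tau$. For small $\tau$ it follows that $\|(z-A_{k,t})^{-1}\|\le8\kappa$. Therefore
$$(z-W_{k,t}\bar U^\top\bar U)^{-1}=z^{-1}\big(I+W_{k,t}\bar U^\top(z-A_{k,t})^{-1}\bar U\big)$$
has norm at most $C$. For small $\tau$, replacing $\bar U^\top\bar U$ by $K_k$ at most doubles this bound. So all $\mathcal G_k$ occur.

The same resolvent bounds hold along the segments from $A$ to $A_{n,0}$ and from $W_{n,0}\bar U^\top\bar U$ to $W_{n,0}K_n$. Hence the algebraic multiplicity inside $\gamma_l$ is constant along each segment. The operators $A_{n,0}$ and $W_{n,0}\bar U^\top\bar U$ have the same nonzero eigenvalues and multiplicities, as do $W_{n,0}K_n$ and $WK$. The multiplicity for $WK$ is thus one. All eigenvalues of $WK$ are within $1/(4\kappa)$ of the spectrum of $A$, so (A3) gives the ordering. □

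For the regression step, define
$$G=E(\chi^2\Psi\Psi^\top)(\xi)+m^{-2\beta}I,\qquad b=G^{-1/2}\chi\Psi .$$
Then $E(bb^\top)(\xi)\preceq I$. Let $\omega=1$ on $D^+$ and $\omega=m^{-\beta}$ elsewhere. For $\eta\in\mathbb C^q$, let $|\eta|$ be its $\ell_1$ norm.

**Lemma S.3.** *Assume (A4) and (A5), and let $m$ be large. For $x\in\mathbb R^q$ and $\eta\in\mathbb C^q$ the following hold.*

*(i) $|\chi(x+\eta)|\le C\omega(x)e^{2m|\eta|}$ and $\|b(x+\eta)\|\le C\sqrt N\omega(x)e^{3m|\eta|}$.*

*(ii) $E\sup_{|\eta|\le s/m}|a^\top b(\xi+\eta)|^2\le Ce^{4qs}$ for $s\ge0$ and unit $a\in\mathbb R^N$.*

*(iii) There is $f^*=\Psi^\top\alpha^*$ with $\|\alpha^*\|\le C$, $\sup_{D^+}\|f-f^*\|\le Cm^{-\beta}$ and $\|f^*(x+\eta)\|+\|\nabla f^*(x+\eta)\|\le Ce^{m|\eta|}$.*

*Proof.* The Paley–Wiener theorem gives $|\varphi(z)|\le C_k(1+|\operatorname{Re}z|)^{-k}e^{|\operatorname{Im}z|}$ for every $k$. Hence $|\chi(x+\eta)|\le Ce^{m|\eta|}$ everywhere. For $x\notin D^+$, it also gives $|\chi(x+\eta)|\le C_k(m\|x\|_\infty)^{-k}e^{2m|\eta|}$. Since $\|G^{-1/2}\|\le m^\beta$, taking $k$ large yields
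$$\|b(x+\eta)\|\le C(m\|x\|_\infty)^{-q-\beta}e^{3m|\eta|},\qquad x\notin D^+ .$$
Let $g=a^\top b$ with $a$ a real unit vector. The last bound, (A4) and $Eg(\xi)^2\le1$ show that $\int_{\mathbb R^q}g^2\le C$.

Factor $\chi=\prod_j\chi_j(x_j)$, and write $g=\chi\cdot(g_0+\sum_jg_j)$ with $g_0$ constant and $\int\chi_j^2g_j=0$. The summands are orthogonal in $L^2(\mathbb R^q)$, and $\int\chi_j^2\asymp1$. So $g_0^2+\sum_j\int(\chi_jg_j)^2\le C$.

The Fourier transform of $\chi_jg_j$ is supported in $[-2m,2m]^{L_j}$. By the Cauchy–Schwarz inequality, $\sup|\chi_jg_j|^2\le Cm^{L_j}$. As $0\le\chi_j\le1$, we get $\sup_{\mathbb R^q}|g|\le C\sqrt N$. Bernstein's inequality and Plancherel's identity now give, for every multi-index $\nu$,
$$\sup_{\mathbb R^q}|\partial^\nu g|\le C\sqrt N(2m)^{|\nu|},\qquad\big(E|\partial^\nu g(\xi)|^2\big)^{1/2}\le C(2m)^{|\nu|}.$$
Summing the Taylor series of $g$ completes (i) and proves (ii).

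For (iii), multiply $f_j$ by a smooth cutoff that equals one on $[-2,2]^{L_j}$ and is supported in $(-3,3)^{L_j}$. Extend it periodically and take its de la Vallée-Poussin mean of degree at most $m$. These means are uniformly bounded operators, commute with differentiation, and have error $O(m^{-\beta})$ by Jackson's theorem. The scalar statements apply to $\langle f_j,y\rangle$ uniformly over unit $y$, so they hold for $f_j$. Bernstein's inequality gives the growth bound. □

## S.3 Proof of Proposition 1

Let $\mathbb K_\Sigma$ be the complex completion of $\mathbb K$ in the norm $|u|=\|\Sigma^{1/2}u\|$. Let $E_k$ denote conditioning on $(V_i,w_i)_{i\le k}$.

*Step 1: a path from the true to the estimated eigenvectors.* Define
$$T_{k,t}(z)=U_k(z-W_{k,t}K_k)^{-1}W_{k,t}U_k^\top,\qquad u(k,t)=\Big(\frac1{2\pi\mathrm i}\oint_{\gamma_l}T_{k,t}(z)e_l\,\frac{dz}z\Big)_{l\le q},$$
and put $u_k=u(k,1-k/n)\in\mathbb K_\Sigma^q$. Since $T_{0,1}=A(z-A)^{-1}$, we have $u_0=\mathbf e:=(e_l)_l$.

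At $(k,t)=(n,0)$ the population block drops out. On the event of Lemma S.2, $\mathbf a_l^\top K$ is a left eigenvector of $WK$ for a simple nonzero eigenvalue. So the normalization $\mathbf a_l^\top K\mathbf a_l=1$ is possible, and the Riesz projection is $\mathbf a_l\mathbf a_l^\top K$. Taking the residue gives
$$u_{n,l}=\hat e_l\,\langle\hat e_l,e_l\rangle.\tag{S.2}$$

*Step 2: one step of the path.* Work on $\mathcal G_{k-1}$, and write
$$V=V_k,\qquad T=T_{k-1,1-k/n},\qquad R=I+T,\qquad u'=u(k-1,1-k/n).$$
On the contours, $\|\Sigma^{1/2}R\Sigma^{1/2}\|\le C$.

The population column of $K_{k-1}$ is $U_{k-1}^\top\Sigma^{1/2}$. Differentiating the definition of $T_{k-1,t}$ therefore gives
$$\partial_tT_{k-1,t}=z^{-1}(I+T_{k-1,t})A(I+T_{k-1,t}).$$
By (S.1), the first two $t$-derivatives of $u(k-1,t)$ are bounded in $\mathbb K_\Sigma^q$ for $t$ between $1-k/n$ and $1-(k-1)/n$. Consequently
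$$u_{k-1}=u'+n^{-1}E_{k-1}\mathbf d+O(n^{-2}),\qquad\mathbf d_l=\frac1{2\pi\mathrm i}\oint_{\gamma_l}RVJV^\top Re_l\,\frac{dz}{z^2},\tag{S.3}$$
and $|u_{k-1}-u'|\le C/n$.

Let $\mathcal E_k=\{\|U_{k-1}^\top V\|^2\le C_1r\}$. By (F1), its complement has conditional probability at most $Ce^{-r}$ for a suitable $C_1$. This event does not involve $w_k$. On $\mathcal E_k$,
$$\|V^\top TV\|\le Cr,\qquad\|\Sigma^{1/2}RV\|+\|V^\top Re_l\|\le C\sqrt r .$$
The new diagonal block of $K_k$ is zero. Block elimination thus gives $u_k=u'+\delta(w_k)$, where
$$\delta_l(w)=\frac w{2\pi\mathrm i\,n}\oint_{\gamma_l}RV\Big(z-\frac wnJV^\top TV\Big)^{-1}JV^\top Re_l\,\frac{dz}z .$$
As $r\le cn$, the inverse is bounded for $|w|<3$. So $\delta$ is holomorphic on this disc, with $\delta(0)=0$ and $\delta'(0)=\mathbf d/n$.

Put $\Theta=\sum_l\oint_{\gamma_l}\|V^\top Re_l\|\,|dz|$. Its conditional $\psi_2$ norm is at most $C$. On $\mathcal E_k$,
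$$|\delta(w)|\le C\sqrt r\,\Theta/n\le C\sigma^2.\tag{S.4}$$

Next let $H=(H_l)_l$ be a Hilbert–Schmidt operator on $\mathbb K_\Sigma^q$ that is determined by the past. Both $\|H\mathbf d\|$ and $n1_{\mathcal E_k}\|H\delta(w)\|$ are bounded by
$$C\sum_l\oint_{\gamma_l}\|H_lRV\|\,\|V^\top Re_l\|\,|dz|.\tag{S.5}$$
We have $\|H_lR\Sigma^{1/2}\|_{\rm HS}\le\|H\|_{\rm HS}\|\Sigma^{1/2}R\Sigma^{1/2}\|$. So (F1) shows that (S.5) has conditional $\psi_1$ norm at most $C\|H\|_{\rm HS}$.

*Step 3: holomorphic images are almost martingales.* For a constant $C_2$ chosen below, let
$$\mathcal A_k=\bigcap_{i\le k}\big(\mathcal G_{i-1}\cap\mathcal E_i\cap\{|u_{i-1}-\mathbf e|\le C_2\sigma\}\big).$$
Let $F$ be holomorphic on $\{|u-\mathbf e|<(C_2+2)\sigma\}$, with $\|DF\|_{\rm HS}\le M$. Put $\Delta_k=1_{\mathcal A_k}(F(u_k)-F(u_{k-1}))$. We claim that, with $C$ independent of $C_2$,
$$\|\Delta_k\|\text{ has conditional }\psi_1\text{ norm at most }CM/n,\qquad\|E_{k-1}\Delta_k\|\le CMn^{-3/2}.\tag{S.6}$$

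On $\mathcal A_k$, the points $u_{k-1}$, $u'$ and $u'+\delta(w)$ lie within $(C_2+1)\sigma$ of $\mathbf e$. There, Cauchy's estimate gives $\|D^2F\|\le CM/\sigma$. Hence, by (S.4),
$$\|\Delta_k\|\le CM/n+1_{\mathcal A_k}\|DF(u')\delta(w_k)\|+CM\sigma\Theta^2/n .$$
Together with (S.5), this proves the first claim.

For the second claim, integrate over $w_k$ first. By (3.1),
$$E_wF(u'+\delta(w))=F(u')+n^{-1}DF(u')\mathbf d$$
exactly. By (S.3),
$$F(u_{k-1})=F(u')+n^{-1}DF(u')E_{k-1}\mathbf d+O\big(M/(n^2\sigma)\big).$$
The difference of the linear terms has conditional mean zero. Restricting it to $\mathcal E_k$ changes that mean by at most $CMe^{-r/2}/n$. Since $r\ge n^{1/3}$, (S.6) follows.

*Step 4: the path stays in the ball.* On $\mathcal A_k$,
$$|u_k-\mathbf e|^2=\sum_{i\le k}1_{\mathcal A_i}|u_i-u_{i-1}|^2+2\operatorname{Re}\sum_{i\le k}1_{\mathcal A_i}(u_i-u_{i-1},u_{i-1}-\mathbf e),$$
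where $(\cdot,\cdot)$ is the Hermitian inner product of $\mathbb K_\Sigma^q$. By (S.4), the terms of the first sum have conditional $\psi_1$ norms at most $Cr/n^2$. The terms of the second sum satisfy (S.6) with $M=C_2\sigma$, because the proof of (S.6) allows a linear $F$ determined by the past.

Apply (F2) with $x=r$. With probability at least $1-Cne^{-r}$, the right side is at most $C(1+C_2)\sigma^2$ for all $k$. Choose $C_2$ with $C(1+C_2)\le C_2^2$. By induction on $k$, with probability at least $1-Cne^{-r}$, the event of Lemma S.2 and $\mathcal A_n$ both occur and $|u_n-\mathbf e|\le C_2\sigma$.

*Step 5: conclusion.* On this event, $F(u_n)-F(\mathbf e)=\sum_k\Delta_k$. By (S.6) and orthogonality of martingale differences, $E\|\sum_k\Delta_k\|^2\le CM^2/n$. For scalar $F$, (F2) gives the tail bound in the proposition.

By (S.1), $|\langle e_l,u\rangle|\le C|u|$. So for small $\sigma$ the map
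$$u\mapsto\big(\mathrm{pr}(u_l)/\sqrt{\langle e_l,u_l\rangle},\,0\big)_{l\le q}\in\mathbb F$$
is holomorphic with bounded derivative on the ball of Step 3. It sends $\mathbf e$ to $v^0$. By (S.2), it sends $u_n$ to $(\hat\phi_l,0)_l$ for a suitable choice of signs. For large $C_*$, we may take $F$ to be the composition of $\Phi$ with this map.

Finally, given the $\hat\phi_l$, the shifts $\hat t_l=\langle\mu-\bar X,\hat\phi_l\rangle$ have $\psi_2$ norms at most $C/\sqrt n$. Define $\mathcal A$ by adding the requirement $\|\hat t\|\le C\sigma$, which fails with probability at most $Ce^{-r}$. On $\mathcal A$, the shifts change $\Phi$ by at most $M\|\hat t\|$. Both assertions follow. □

## S.4 Proof of Theorem 1

Enlarging $r$ for the analysis, we may assume that $\sigma\ge h/\log n$. This changes $\rho$ by a factor $1+o(1)$ and ensures $r\ge n^{1/3}$. The estimator is equivariant under sign changes, so we use the signs of Proposition 1.

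We have $\rho\le C/\sqrt{\log n}$. Hence $m\to\infty$ and $c_0/\rho\le m\le2c_0/\rho$. Put $\Lambda=e+\sigma/h$, so that $m^2\sigma^2\le4c_0^2\log\Lambda$. Since $(\rho/h)^2\ge c\Lambda$,
$$N\Lambda/n\le C\rho^{2\beta}(h/\rho)^{2\beta+L}\Lambda\le C\rho^{2\beta}.\tag{S.7}$$
Below, $|v-v^0|<2C_*\sigma$ and $\eta=\xi_v-\xi$. Then $|\eta|$ has $\psi_2$ norm at most $C\sigma$. For small $c_0$,
$$Ee^{30m|\eta|}\le C\Lambda.\tag{S.8}$$

Define
$$S(v)=(\chi b)(\xi_v)\otimes(Y-f^*(\xi_v)),\qquad\hat G=I+P_n(bb^\top)(\xi_{\hat v})-E(bb^\top)(\xi).$$
Equation (3.2) is equivalent to
$$\hat G\,G^{1/2}(\hat\alpha-\alpha^*)=P_nS(\hat v)-m^{-2\beta}G^{-1/2}\alpha^*.\tag{S.9}$$
The last term has norm at most $Cm^{-\beta}$.

*Step 1: the right side of (S.9).* Let $\Phi(v)=ES(v)$. This map is holomorphic, by dominated convergence along complex lines and local boundedness. Lemma S.3, (A2) and (S.8) give $E\|S(v)\|^2\le CN\Lambda$. As the third part of the sample is independent of $\hat v$,
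$$E\big[1_{\mathcal A}\|P_nS(\hat v)-\Phi(\hat v)\|^2\big]\le CN\Lambda/n .$$

By (1.1), $Y$ may be replaced by $f(\xi)$ in $\Phi$. By Jensen's inequality, $\|f(\xi)\|$ has bounded moments. Since $E(bb^\top)(\xi)\preceq I$, Bessel's inequality gives
$$\|\Phi(v^0)\|^2\le E\big[\chi^2\|f-f^*\|^2(\xi)\big]\le Cm^{-2\beta}.$$

The derivative is $D\Phi(v)u=\sum_lE[\xi_u^{(l)}Z_l]$, where
$$Z_l=\partial_l(\chi b)(\xi_v)\otimes\big(f(\xi)-f^*(\xi_v)\big)-(\chi b)(\xi_v)\otimes\partial_lf^*(\xi_v).\tag{S.10}$$
Lemma S.3, with Cauchy's estimate on discs of radius $1/m$, gives
$$\|\partial_l(\chi b)(\xi_v)\|\le Cm\sqrt N\omega(\xi)e^{5m|\eta|},$$
$$\omega(\xi)\|f(\xi)-f^*(\xi_v)\|\le Cm^{-\beta}(1+\|f(\xi)\|)+C|\eta|e^{m|\eta|}.$$
The small residual offsets the factor $m$, and $\|Z_l\|\le C\sqrt N(1+\|f(\xi)\|)e^{7m|\eta|}$.

The map $u\mapsto\xi_u^{(l)}$ is bounded from $\mathbb F$ to $L^2$. The map $\zeta\mapsto E[\zeta Z_l]$ on $L^2$ has squared Hilbert–Schmidt norm $E\|Z_l\|^2$. Thus $\|D\Phi(v)\|_{\rm HS}^2\le CN\Lambda$. Proposition 1 and (S.7) now yield
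$$E\big[1_{\mathcal A}\|P_nS(\hat v)\|^2\big]\le C\rho^{2\beta}.\tag{S.11}$$

*Step 2: the matrix $\hat G$.* Define $\epsilon>0$ by $n^\epsilon=h^{-(\beta-1)/2}$. For fixed $v$, let $\mathcal T=\{m|\eta|\le\epsilon\log n/(4q)\}$. Since $m^2\sigma^2\le4c_0^2\log n$, we have $P(\mathcal T^c)\le n^{-10}$ for small $c_0$. Lemma S.3 and (S.8) give, for unit $a$,
$$1_{\mathcal T}\|b(\xi_v)\|^2\le CNn^\epsilon,\qquad E\big[1_{\mathcal T}|a^\top b(\xi_v)|^2\big]\le Cn^\epsilon,\qquad E\big[1_{\mathcal T^c}\|b(\xi_v)\|^2\big]\le Cn^{-3}.$$
Apply (F4) to $1_{\mathcal T}(bb^\top)(\xi_v)$ with $s=CNn^{2\epsilon}$. Here $n/s\ge ch^{-\beta-1}$. It follows that
$$\|P_n(bb^\top)(\xi_v)-E(bb^\top)(\xi_v)\|\le h^{1/2}$$
with probability at least $1-Cn^{-9}$. By independence, this applies to $v=\hat v$ on $\mathcal A$.

For real unit $a$, the function $\Phi_a(v)=E(a^\top b(\xi_v))^2$ is holomorphic and bounded by $Cn^\epsilon$. Cauchy's estimate gives $\|D\Phi_a\|\le Cn^\epsilon/\sigma$ on $\mathcal U$. Apply the tail bound of Proposition 1 on the net of (F3), with $x$ a large multiple of $h^{-L}$. On $\mathcal A$, outside an event of probability at most $n^{-9}$,
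$$\sup_a|\Phi_a(\hat v)-\Phi_a(v^0)|\le\frac{Cn^\epsilon}{\sigma\sqrt{nh^L}}\le Ch^{(\beta-1)/2}\log n .$$
This controls both the real and the imaginary part of the corresponding symmetric matrix. Therefore $\|\hat G-I\|=o(1)$, uniformly over the class, with probability at least $1-Cn^{-9}$.

*Step 3: the risk.* On $D=\prod_jD_j$ we have $\chi\ge1/2$. By (A4),
$$\int_D\|\Psi^\top(\hat\alpha-\alpha^*)\|^2\le C\|G^{1/2}(\hat\alpha-\alpha^*)\|^2 .$$
Centred additive components are orthogonal in $L^2(D)$. So (S.9), (S.11) and Lemma S.3(iii) bound the expected loss on $\mathcal A\cap\{\|\hat G-I\|\le1/2\}$ by $C\rho^{2\beta}$. Replacing an estimate of norm above $n$ by zero only reduces the loss. On the complementary event the loss is at most $Cn^2$, which contributes $O(n^{-7})$. □

## S.5 Proof of Theorem 2

*Proof of (i).* As in deconvolution lower bounds, we hide a high-frequency perturbation. The smoothing is supplied by the posterior uncertainty about one direction.

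*Step 1: reference laws.* Fix a block $j$ with $L_j=L$, and let $l_0$ be the index of its first score. Put $p=\lceil r\rceil$ and $\lambda_l=1+(q+1-l)/(2q)$ for $l\le q$.

For a unit vector $\phi\in\mathbb R^{p+1}$, let $X=(X',X'')$ with $X'\sim N(0,I+(\lambda_{l_0}-1)\phi\phi^\top)$. Let $X''$ be independent of $X'$, with independent coordinates $\xi^{(l)}\sim N(0,\lambda_l)$ for $l\ne l_0$. Put $\xi^{(l_0)}=\langle X',\phi\rangle$ and $Y'=\xi^{(l_0)}+\varepsilon$, with $\varepsilon\sim N(0,1)$ independent of $X$.

In the PC case, let $Y=Y'y_{l_0}$. In the SC case, let $Y=Y'y_{l_0}+\sum_{l\ne l_0}\xi^{(l)}y_l$. The $y_l$ are orthonormal in $\mathbb H$. Call this law $Q_\phi$. In both cases its scores are the $\xi^{(l)}$.

We use the prior $\phi=(\sqrt{1-s^2},su)$, where $u$ is uniform on $\{\pm p^{-1/2}\}^p$ and $s=c_1\sigma$ with $c_1$ small.

*Step 2: alternatives.* In this proof, $m$ is the least even integer above $a_1/\rho$, with $a_1$ large, and $\delta=m^{-\beta}$. Until the last step, constants do not depend on $a_1$.

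The Fejér kernel $F_m(x)=\sin^2(\pi mx/2)/(m\sin(\pi x/2))^2$ has period 2 and degree $m-1$. Its translates by $2k/m$, $k\in\mathbb Z_m$, sum to one, and $F_m(2k/m)=1\{k=0\}$. Define
$$g_\theta(x)=\delta\cos(3\pi mx_1)\sum_{k\in\mathbb Z_m^L}\theta_k\prod_{l=1}^LF_m(x_l-2k_l/m),$$
where $\theta_k\in\{0,1\}$ is invariant under sign changes of the coordinates of $k$. Then $|g_\theta|\le\delta$, $\int_{D_j}g_\theta=0$, and $g_\theta$ is even in each coordinate. By Bernstein's inequality, its Hölder norm is bounded.

If $P$ has period 2 and degree below $m$ in each variable, at most $2^L$ of its frequencies coincide modulo $m$. Hence
$$m^{-L}\sum_kP(2k/m)^2\le\int_{D_j}P^2=2\int_{D_j}\cos^2(3\pi mx_1)P^2 .$$
The Varshamov–Gilbert bound therefore gives at least $e^{cm^L}$ values of $\theta$ with pairwise distances $\int_{D_j}(g_\theta-g_{\theta'})^2\ge c\delta^2$.

Let $P_{\theta,\phi}$ have density $\mathcal L(\phi)=1+g_\theta(\xi_j)\sin\varepsilon$ with respect to $Q_\phi$. The law of $X$ is unchanged, and $f_j$ increases by $e^{-1/2}g_\theta y_{l_0}$. As $g_\theta$ is even, the cross-covariance is unchanged. Thus $P_{\theta,\phi}\in\mathcal P(r)$ for $\kappa\ge\kappa_0$.

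Projection onto functions that are even in each coordinate removes both the linear part of $f_j$ and the sign ambiguity. So it suffices to bound the risk of estimating $g_\theta$ in $L^2(D_j)$.

*Step 3: two posterior draws.* Let $P_\theta$ and $Q$ be the prior mixtures of the $n$-fold product laws. Generate $\phi$ and the data from the reference model, and draw $\phi'$ independently from the posterior. The ratio $dP_\theta/dQ$ is the posterior mean of $\prod_i\mathcal L_i(\phi)$. Therefore
$$1+\chi^2(P_\theta,Q)=E\prod_i\mathcal L_i(\phi)\mathcal L_i(\phi').\tag{S.12}$$
Let $\mathbf M$ have rows $(X_i',Y_i')$. The posterior depends on the data only through $\mathbf M^\top\mathbf M$. Define
$$\mathcal B=\{\langle u,u'\rangle\le1/2,\ \mathbf M^\top\mathbf M\succeq cnI\}.$$
Since $p+2\le n/4$, the second requirement fails with probability at most $2e^{-cn}$, by the standard bound on the smallest singular value of a Gaussian matrix.

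For the first requirement, let $\phi_0=(1,0)$. The Gaussian laws $Q_\phi$ and $Q_{\phi_0}$ differ only in three directions, where their covariances are well conditioned and differ by $O(s)$. So $\chi^2(Q_\phi,Q_{\phi_0})\le Cs^2$. If the data came from $Q_{\phi_0}$, then $u'$ would be independent of $u$, and Hoeffding's inequality would bound the failure probability by $e^{-p/8}$. By the Cauchy–Schwarz inequality, the actual failure probability is at most $\exp(-p/16+Cns^2)$. For small $c_1$, we conclude that $P(\mathcal B^c)\le Ce^{-cr}$.

The pairs (data, $\phi$) and (data, $\phi'$) have the same law, and $E\mathcal L^4\le1+C\delta^2$. By Hölder's inequality, $\mathcal B^c$ contributes to (S.12) at most
$$P(\mathcal B^c)^{1/2}(E\mathcal L^4)^{n/2}\le C\exp(Cn\delta^2-cr).\tag{S.13}$$

*Step 4: the contribution of $\mathcal B$.* Condition on $(\mathbf M^\top\mathbf M,\phi,\phi')$ and integrate out the independent variables $X_i''$. The product in (S.12) becomes $\prod_iH(\zeta_i)$, where $\zeta_i=(\langle X_i',\phi\rangle,\langle X_i',\phi'\rangle,Y_i')$ and
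$$H(x,x',y)=E_Z\big[(1+g_\theta(x,Z)\sin(y-x))(1+g_\theta(x',Z)\sin(y-x'))\big].$$
Here $Z$ collects the other scores of block $j$, and $1/4\le H\le4$.

Put $S=n^{-1}\sum_i\zeta_i\zeta_i^\top$. On $\mathcal B$ we have $1-2s^2\le\langle\phi,\phi'\rangle\le1-s^2/2$. So for $t=(t_1,t_2,t_3)$,
$$t^\top St\ge c\big(\|t_1\phi+t_2\phi'\|^2+t_3^2\big)\ge c\big((t_1+t_2)^2+s^2(t_1^2+t_2^2)+t_3^2\big).\tag{S.14}$$
The conditional law of $\mathbf M$ is invariant under left multiplication by orthogonal matrices. Hence the $\zeta_i$ have the conditional law in Lemma S.1, and the conditional mean of their product is at most $C(E_{N(0,S)}H)^n$.

For fixed $Z$, the function $g_\theta(x,Z)\sin(y-x)$ is a combination of exponentials $e^{\mathrm i(tx\pm y)}$ with $t\in\pi\mathbb Z\mp1$ and $|t|\ge m$. The squared moduli of its coefficients sum to at most $\delta^2$. Evaluate the Gaussian characteristic function using (S.14).

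- Each of the two linear terms of $H$ has mean at most $Ce^{-cm^2}$.
- In the product term, the pair of frequencies $(t_1,t_2)$ has weight at most $e^{-c(t_1+t_2)^2}e^{-cs^2m^2}$. The first factor has bounded row and column sums, so this term has mean at most $C\delta^2e^{-cs^2m^2}$.

Together with (S.13), this gives
$$1+\chi^2(P_\theta,Q)\le C\exp\big(Cne^{-cm^2}+Cn\delta^2e^{-cm^2\sigma^2}\big)+C\exp(Cn\delta^2-cr).\tag{S.15}$$

*Step 5: Fano's inequality.* Since $m^2\ge ca_1^2\log n$, we have $ne^{-cm^2}\le1$ for large $a_1$. Also
$$n\delta^2\le m^L\big(\rho/(a_1h)\big)^{2\beta+L}.$$
If $\sigma\le h$, then $\rho\le2h$, and so $n\delta^2\le(2/a_1)^3m^L$.

If $\sigma>h$, then $\rho\le3\sigma/\sqrt{\log(e+\sigma/h)}$. For large $a_1$, this gives $(\rho/h)^{2\beta+L}e^{-cm^2\sigma^2}\le1$. It also gives $n\delta^2\le n/m^2\le9r/a_1^2$, so the last exponent in (S.15) is negative.

In both cases,
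$$\mathrm{KL}(P_\theta,Q)\le\log\big(1+\chi^2(P_\theta,Q)\big)\le C+Ca_1^{-3}m^L .$$
For large $a_1$, this is below a quarter of the logarithm of the number of alternatives. Fano's inequality (Tsybakov, 2009, Chapter 2) gives $\mathcal R(n,r)\ge c\delta^2\ge c\rho^{2\beta}$.

*Proof of (ii).* Use the same law for $X$, now with $X'\in\mathbb R^p$ and $\phi$ uniform on $\{\pm p^{-1/2}\}^p$. Let $Y=Y'y_{l_0}$, where $Y'\in\{\pm1\}$ has conditional mean $g(\xi^{(l_0)})$. We compare $g=0$ with $g(x)=(\cos x-e^{-\lambda_{l_0}/2})/4$. Both laws belong to $\mathcal P(r)$, and their centred components are a fixed distance apart.

Take as reference the law in which $X'\sim N(0,I)$, $X''$ and a uniform sign $Y'$ are independent. The likelihood ratio is $a(x)(1+Y'g(x))$ at $x=\langle X',\phi\rangle$, where $a$ is the density ratio of $N(0,\lambda_{l_0})$ to $N(0,1)$.

Since $\lambda_{l_0}\le3/2$, the functions $a$ and $ag$ are square integrable under $N(0,1)$. Both are even, with means $1$ and $0$. By their Hermite expansions, the likelihood ratios at $\phi$ and $\phi'$ have inner product at most $1+C\langle\phi,\phi'\rangle^2$. Thus each of the two mixtures satisfies
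$$1+\chi^2\le E\exp\big(Cn\langle\phi,\phi'\rangle^2\big)\le(1-2Cn/p)^{-1/2},$$
where $\phi$ and $\phi'$ are now independent prior draws. If $p/n$ is large enough, the two mixtures are within total variation distance $1/2$ of each other. Le Cam's two-hypothesis bound completes the proof. □

## S.6 Proof of Theorem 3

We keep the notation of Section S.4. After the enlargement of $r$ made there, we still have $m\asymp1/h$ and $m\sigma\to0$.

On the ball $|v-v^0|<1/m$, (S.8) holds with a constant in place of $\Lambda$. So $v\mapsto S(v)$ and $v\mapsto D\Phi(v)$ are holomorphic there, with $L^2$ norm and Hilbert–Schmidt norm, respectively, at most $C\sqrt N$. By Cauchy's estimate, uniformly on $\mathcal U$,
$$\|S(v)-S(v^0)\|_{L^2}+\|D\Phi(v)-D\Phi(v^0)\|_{\rm HS}\le C\sqrt N\,m\sigma=o(\sqrt N).$$

At $v^0$, the first term of (S.10) contributes $O(\sqrt Nm^{1-\beta})$ to $\|D\Phi\|_{\rm HS}$. The second term is a function of $\xi$, so $\xi_u$ may be replaced by $E(\xi_u\mid\xi)$, which is affine in $\xi$. The resulting operator has rank at most $q(q+1)$, and its norm is bounded by Bessel's inequality. Hence $\sup_{\mathcal U}\|D\Phi\|_{\rm HS}=o(\sqrt N)$.

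Proposition 1 and the independence of the third part of the sample now give
$$P_nS(\hat v)-P_nS(v^0)=o_p\big(\sqrt{N/n}\big)=o_p(h^\beta).$$
Equation (S.9) holds for both estimators. In each, $\hat G$ converges in probability to $I$ in operator norm, and the right side is $O_p(h^\beta)$. It follows that $\|G^{1/2}(\hat\alpha-\hat\alpha^{\rm ora})\|=o_p(h^\beta)$. The norm comparison in Step 3 of Section S.4 gives the theorem. □

## References

Abbe, E., Fan, J. and Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. *Annals of Statistics*, **50**, 2359–2385.

Bing, X., He, X. and Wang, C. (2025). Kernel ridge regression with predicted feature inputs and applications to factor-based nonparametric regression. arXiv:2505.20022.

Delaigle, A. (2008). An alternative view of the deconvolution problem. *Statistica Sinica*, **18**, 1025–1045.

Fan, J. and Gu, Y. (2024). Factor augmented sparse throughput deep ReLU neural networks for high dimensional regression. *Journal of the American Statistical Association*, **119**, 2680–2694.

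Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Annals of Statistics*, **21**, 1900–1925.

Han, K., Müller, H.-G. and Park, B. U. (2018). Smooth backfitting for additive modeling with small errors-in-variables, with an application to additive functional regression for multiple predictor functions. *Bernoulli*, **24**, 1233–1265.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, **17**, no. 52.

Jeon, J. M. and Van Bever, G. (2022). Additive regression with general imperfect variables. arXiv:2212.05745.

Koltchinskii, V. and Giné, E. (2000). Random matrix approximation of spectra of integral operators. *Bernoulli*, **6**, 113–167.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

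Koltchinskii, V., Löffler, M. and Nickl, R. (2020). Efficient estimation of linear functionals of principal components. *Annals of Statistics*, **48**, 464–490.

Mammen, E., Rothe, C. and Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. *Annals of Statistics*, **40**, 1132–1170.

Müller, H.-G. and Yao, F. (2008). Functional additive models. *Journal of the American Statistical Association*, **103**, 1534–1544.

Park, B. U., Chen, C.-J., Tao, W. and Müller, H.-G. (2018). Singular additive models for function to function regression. *Statistica Sinica*, **28**, 2497–2520.

Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics – Theory and Methods*, **18**, 4335–4358.

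Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, **12**, 389–434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
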